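# A Deterministic Subexponential Scheme for Approximately Counting Linear Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized algorithms approximate the number of linear extensions of an $n$-element poset in polynomial time. For deterministic algorithms with the same accuracy, the best known worst-case bound is $2^{n^{1-o(1)}}$. We give a deterministic $(1+\varepsilon)$-approximation that runs in time $\exp(n^{19/20}\operatorname{polylog}(n/\varepsilon))$ on every poset. If each element is comparable to at most $\Delta$ others, the time is $\exp(\Delta^{17}\operatorname{polylog}(n/\varepsilon))$, which is quasi-polynomial for polylogarithmic $\Delta$. The method also gives a deterministic quasi-polynomial scheme for the volume of any rational packing polytope with polylogarithmically many nonzeros per row and column. The main step shows that a Langevin chain on these sparse polytopes can be driven by pseudorandom noise with a short seed.

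## 1 Introduction

Many counting problems that are hard to solve exactly can be solved approximately by Markov chain Monte Carlo. How much these algorithms owe to randomness is poorly understood. Volume computation shows the question most sharply. For a convex body given by an oracle, randomization yields polynomial time [Dyer et al., 1991], while deterministic algorithms need exponential time [Bárány and Füredi, 1987]. The lower bound does not cover explicitly given polytopes, but it has proved difficult to exploit an explicit description.

Counting linear extensions is a basic explicit case. It is #P-hard [Brightwell and Winkler, 1991], and its randomized approximation is well developed. In particular, Talvitie et al. [2018] obtained a scheme that handles hundreds of elements. Their scheme works in a continuous space and counts from an easy relaxation towards the input poset. In contrast, the best deterministic bound we know for a constant-factor approximation is that of exact counting, $2^{O(n(\log\log n)^2/\sqrt{\log n})}$ [Tandon, 2026].

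In this paper we keep the continuous space and the relaxations, and remove the randomness. We obtain deterministic $(1+\varepsilon)$-approximations for

- the number of linear extensions of any poset, in time $\exp(n^{19/20}\operatorname{polylog}(n/\varepsilon))$;
- the same number in time $\exp(\Delta^{17}\operatorname{polylog}(n/\varepsilon))$, if each element is comparable to at most $\Delta$ others;
- the volume of $\{x\in[0,1]^n:Ax\le 1\}$ in quasi-polynomial time, if $A$ is rational and nonnegative with polylogarithmically many nonzeros in each row and column.

The last class includes the fractional matching and fractional stable set polytopes of bounded-degree graphs. To our knowledge, deterministic quasi-polynomial schemes were previously known only for truncated versions of them.

Our main technical contribution is a pseudorandom generator for a Markov chain. Under a small Gaussian perturbation of its noise, the whole trajectory is close to a polynomial of low degree. This polynomial nearly solves the recursion of the chain, and sparsity lets low moments certify that it does. The polynomial therefore also nearly solves the recursion under noise of limited independence. Convexity then forces the actual trajectory to follow it.

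Section 2 reviews earlier work and the tools we need. Section 3 states a general counting theorem and derives the three results. Section 4 develops the sampler, and Section 5 gives the algorithm that proves the general theorem. Section 6 discusses what remains open.

## 2 The Problem and Existing Techniques

Let $P=([n],\prec)$ be a poset with $n\ge2$, and let $\ell(P)$ be its number of linear extensions. Its *order polytope*
$$O(P)=\{x\in[0,1]^n: x_i\le x_j\text{ whenever }i\prec j\}$$
has volume $\ell(P)/n!$ [Stanley, 1986]. Predecessors and successors always refer to the transitive relation. For $0<\varepsilon\le1$, a *$(1+\varepsilon)$-approximation* of $q>0$ is a number between $q/(1+\varepsilon)$ and $(1+\varepsilon)q$.

### 2.1 Randomized Schemes

Brightwell and Winkler [1991] estimate a telescopic product of ratios by sampling. Talvitie et al. [2018] estimate the ratio between the volumes of $O(P)$ and of a relaxation, using a perfect sampler. Wang [2026] gives a faster chain on linear extensions, and with it a counting time of $O(n^4\varepsilon^{-2})$ up to logarithms.

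### 2.2 Exact Counting

Dynamic programming takes time $2^n\operatorname{poly}(n)$. Oka [2026] lowered the base, and Tandon [2026] obtained the bound quoted above. Tandon's algorithm replaces dense comparisons by unary bounds. Section 3.2 uses the same idea, implemented with fingerprints in the manner of Kleitman and Winston [1982].

### 2.3 Deterministic Approximation

Graph entropy determines $\ell(P)$ within a factor $2^{O(n)}$ in polynomial time [Kahn and Kim, 1995]. General methods for a factor $1+\varepsilon$ use correlation decay [Weitz, 2006], zero-free regions [Barvinok, 2016], local samplers [Feng et al., 2023], or local couplings [Chen et al., 2025].

Gamarnik and Smedira [2023] and Bencs and Regts [2024] approximate the volume of the fractional stable set polytope, and Guo and N [2024] that of the fractional matching polytope. All three truncate the coordinates so that the constraints interact weakly.

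Our generator is a sum of arrays of limited independence. This construction, and its analysis by a hybrid argument with a smooth cutoff, come from Kane's [2011] work on polynomial threshold functions.

### 2.4 Analytic Tools

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the Hilbert–Schmidt norm of a tensor. A probability measure $\mu$ *satisfies $\mathrm T(\Lambda)$* if $W_2(\pi,\mu)^2\le\Lambda\,\mathrm{KL}(\pi\,\|\,\mu)$ for every probability measure $\pi$. Here $W_2$ is the quadratic Wasserstein distance. We use four standard facts.

**(F1)** Let $\mu\propto e^{-U}$ on a convex set, where $U-\lambda|x|^2/2$ is convex and $\lambda>0$. Then $\operatorname{Var}_\mu g\le\lambda^{-1}\mathbb E_\mu|\nabla g|^2$ [Brascamp and Lieb, 1976], and $\mu$ satisfies $\mathrm T(2/\lambda)$ [Gozlan and Léonard, 2010].

**(F2)** A product of measures satisfying $\mathrm T(\Lambda)$ satisfies $\mathrm T(\Lambda)$. The image of such a measure under a $C$-Lipschitz map satisfies $\mathrm T(C^2\Lambda)$ [Gozlan and Léonard, 2010].

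**(F3)** Let $\nu\propto e^{-V}$ be a probability measure, with $V$ smooth and convex and $\nabla^2V$ bounded. The law $\pi_t$ of the diffusion $dY=-\nabla V(Y)\,dt+\sqrt2\,dW$ satisfies $\mathrm{KL}(\pi_t\,\|\,\nu)\le W_2(\pi_0,\nu)^2/(4t)$ [Bobkov et al., 2001].

**(F4)** Let $u$ be a smooth function of independent standard Gaussians, with bounded derivatives of each positive order. Its Hermite components $u_j$ satisfy $\sum_{i\ge j}\|u_i\|_{L^2}^2\le\mathbb E\|\nabla^ju\|^2/j!$, and $\|u_j\|_{L^q}\le q^{j/2}\|u_j\|_{L^2}$ for $q\ge2$ [Janson, 1997].

## 3 Counting from the Empty Relaxation

A *system* consists of weights $w_1,\dots,w_n$ and constraints $s_1\ge0,\dots,s_m\ge0$, all with rational coefficients. Each $w_i$ is a polynomial of degree at most two that is positive and log-concave on $[0,1]$, with $|w_i'|\le2w_i$ there. Each $s_c$ is affine, scaled so that its linear part has $\ell_1$-norm one. Put
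$$K=\{x\in[0,1]^n:s_c(x)\ge0\text{ for all }c\},\qquad Z=\int_K\prod_iw_i(x_i)\,dx .$$
We assume $Z>0$ and let $\mu$ be the probability measure with density $p=Z^{-1}1_K\prod_iw_i$.

For positive integers $r,\Delta,B,\Lambda$, the system is *regular* if the following hold.

- **(S)** Each constraint involves at most $r$ variables, and each variable occurs in at most $\Delta$ constraints.
- **(I)** For every $S\subseteq[n]$, we have $\int\sup_{x_S}p(x)\,dx_{[n]\setminus S}\le B^{|S|}$.
- **(T)** The measure $\mu$ satisfies $\mathrm T(\Lambda)$.

The $c$-th *relaxation* keeps only the first $c$ constraints, and $Z_c$ denotes its integral.

**Theorem 1.** *Suppose that all $m+1$ relaxations are regular with given parameters $r,\Delta,B,\Lambda$, and that $Z_c\ge B^{-r}Z_{c-1}$ for all $c\ge1$. Then a $(1+\varepsilon)$-approximation of $Z$ can be computed deterministically in time*
$$\exp\big(\Delta^{13}B^4\Lambda^2L^{O(1)}\big),\qquad L=\Theta\big(r\log(2n\Delta B\Lambda/\varepsilon)\big),$$
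*times a polynomial in the input length.*

The proof occupies Sections 4 and 5. We first derive its consequences.

### 3.1 Posets with Few Conflicts

A *windowed poset* assigns each element a rational interval $[a_i,b_i]$ of positive length, such that $a_i\le a_j$ and $b_i\le b_j$ whenever $i\prec j$. A relation $i\prec j$ is a *conflict* if $a_j<b_i$. For values $x_i$ chosen from the windows, all other order constraints hold automatically. Rescaling each window to $[0,1]$ and choosing weights gives a system with one constraint per conflict.

**Lemma 1.** *Suppose that each element is in at most $\Delta$ conflicts. The constraints can be ordered so that every relaxation is the system of a poset with the same windows. With $r=2$ and $B=150(\Delta+1)$, every relaxation satisfies (S) and (I), and $Z_c\ge Z_{c-1}/B$.*

*Proof.* Write $Z(P)$ for the integral of the system of $P$. We claim that
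$$Z(P)\ge B^{-1}(\max w_i)\,Z(P-i).\tag{1}$$
Let $t=1/(\Delta+1)$, and take a feasible point of $P-i$ in unscaled coordinates. Move each predecessor $j$ of $i$ down by $t(x_j-a_i)_+$, and each successor up by $t(b_i-x_j)_+$. This map is injective and preserves the windows and the order constraints.

Before the move, transitivity and the monotonicity of the windows leave at least one feasible value for $x_i$. After it, the feasible interval has length at least $t(b_i-a_i)$.

Only elements in conflict with $i$ move, each by at most a fraction $t$ of its window. The Jacobian is thus at least $(1-t)^\Delta\ge e^{-1}$, and the weights of these elements lose a factor of at most $e^{2t\Delta}\le e^2$. Since $w_i\ge e^{-2}\max w_i$ and $e^5<150$, inequality (1) follows. Iterating it over the elements of $S$ gives (I).

Deleting a cover relation from a windowed poset leaves a windowed poset. Delete cover relations one at a time until none remain, and list the conflicts in the reverse order. If $P'$ is obtained from $P$ by deleting $i\prec j$, then $Z(P')\le(\max w_i)Z(P-i)\le BZ(P)$. ∎

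**Theorem 2.** *If each element of $P$ is comparable to at most $\Delta\ge1$ others, a $(1+\varepsilon)$-approximation of $\ell(P)$ can be computed deterministically in time $\exp(\Delta^{17}\operatorname{polylog}(n/\varepsilon))$.*

*Proof.* Use the windows $[0,1]$ and unit weights. Condition a standard Gaussian vector on the order constraints, and apply the Gaussian distribution function $\Phi$ to each coordinate. The result is uniform on the order polytope. Since $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz, (F1) and (F2) give (T) with $\Lambda=1$ for every relaxation. Apply Lemma 1 and Theorem 1. ∎

### 3.2 Sparsification

A general poset can be split into subexponentially many instances with few conflicts.

**Lemma 2.** *For $2\le d\le n$, one can list, in time $\exp(O((n/d)\log(n/\varepsilon)))$, windowed versions of $P$ with fewer than $2d$ conflicts per element. Their feasible regions have disjoint interiors, lie in $O(P)$, and cover at least a fraction $1-\varepsilon/8$ of its volume.*

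*Proof.* Let $M=\lceil4n^2/\varepsilon\rceil$, and call $c_i(x)=\lceil Mx_i\rceil$ the *cell* of $i$. The sorted coordinates of a uniform point of $O(P)$ are uniform order statistics. Hence all cells are distinct with probability at least $1-\varepsilon/8$.

Given a set $S$ of at most $n/d$ elements and numbers $c_s\in[M]$ for $s\in S$, define
$$\lambda_j=\max\big(\{0\}\cup\{c_s:s\in S,\ s\prec j\}\big).$$
Let $\beta_i$ be the $d$-th smallest of the values $\lambda_j$ with $j\succ i$, or $\infty$ if $i$ has fewer than $d$ successors. Call $(S,c)$ a *fingerprint* if $\beta_s\le c_s$ for all $s\in S$. Its *box* is defined by
$$c_s(x)=c_s\quad(s\in S),\qquad c_j(x)>\lambda_j\quad(j\in[n]),\qquad c_i(x)<\beta_i\quad(i\notin S).$$

For $x$ in the box, $i\in S$ exactly when at least $d$ successors of $i$ have no predecessor in $S$ whose cell is higher than that of $i$. This rule determines $S$ from $x$, working down from the highest cell. The boxes are therefore disjoint.

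Conversely, apply the rule to a point $x\in O(P)$ with distinct cells. Each selected element has $d$ successors that succeed no previously selected element. Thus $|S|\le n/d$, and $x$ lies in the resulting box.

In a box, a member of $S$ conflicts with none of its successors. A nonmember $i$ can conflict only with successors $j$ satisfying $\lambda_j<\beta_i$, and there are fewer than $d$ of them. The mirror-image construction bounds the conflicts with predecessors.

Intersect each box of the first family with each box of the second. Then replace $a_j$ by $\max_{i\preceq j}a_i$ and $b_i$ by $\min_{j\succeq i}b_j$. This preserves the intersection with $O(P)$ and creates no conflicts. Discard the boxes with an empty or degenerate window. At most $(nM+1)^{2n/d}$ boxes remain. ∎

**Theorem 3.** *For every $n$-element poset $P$, a $(1+\varepsilon)$-approximation of $\ell(P)$ can be computed deterministically in time $\exp(n^{19/20}\operatorname{polylog}(n/\varepsilon))$.*

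*Proof.* Take an instance from Lemma 2 and rescale its windows. To obtain (T), split the unit weight of each variable as
$$1=w^0(z)+w^1(z),\qquad w^1(z)=\frac{(1+z)^2}{4d}.$$
Both parts are admissible weights, and both satisfy $-(\log w)''\ge1/(2d)$.

Expanding the product writes the rescaled volume as $\sum_UZ_U$, where $U$ is the set of variables with weight $w^1$. At every point, the summands give the law of a random set containing each element independently with probability at most $1/d$. By the Chernoff bound, the sets larger than $6n/d+\log_2(8/\varepsilon)$ contribute at most a fraction $\varepsilon/8$. We omit them.

By Lemma 1 and (F1), each remaining $Z_U$ meets the hypotheses of Theorem 1 with $r=2$, $\Delta=2d$, $B=O(d)$ and $\Lambda=4d$. Approximate each within a factor $1+\varepsilon/4$, undo the scaling, and add the results over all instances. The total time is $\exp((n/d+d^{19})\operatorname{polylog}(n/\varepsilon))$. Choose $d=\lceil n^{1/20}\rceil$. ∎

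### 3.3 Packing Polytopes

**Theorem 4.** *Let $A$ be a nonnegative rational matrix with at most $r$ nonzeros per row and $\Delta$ per column. A $(1+\varepsilon)$-approximation of the volume of $K=\{x\in[0,1]^n:Ax\le1\}$ can be computed deterministically in time $\exp((r\Delta\log(n/\varepsilon))^{O(1)})$ times a polynomial in the input length.*

*Proof.* Delete the zero rows, and rescale the variables so that all entries of $A$ are at most one. Every relaxation and every slice $x_i=0$ is then a polytope of the same kind.

Take a point of the slice $x_i=0$. Multiply each other variable that shares a constraint with $i$ by $1-1/(r\Delta)$. There are fewer than $r\Delta$ such variables, and every $x_i\le1/(r\Delta)$ is now feasible. Iterating this argument proves (I) with $B=3r\Delta$. Dividing the variables of a new constraint by $r$ satisfies that constraint, so $Z_c\ge r^{-r}Z_{c-1}$.

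For (T) we use the Knothe map, following Cordero-Erausquin and Gozlan [2017]. By approximation, assume that $\pi$ has a density bounded above and away from zero on $K$. Let $x\mapsto x+v(x)$ be the Knothe map from $\mu$ to $\pi$, and put $g_i=\partial_iv_i>-1$. A change of variables gives
$$\mathrm{KL}(\pi\,\|\,\mu)=-\mathbb E_\mu\sum_i\log(1+g_i).$$

For $0<t<1$, the triangular map $x+tv(x)$ is injective from $K$ into $K$, so $\mathbb E\prod_i(1+tg_i)\le1$. By Jensen's inequality, $\mathbb E\sum_it^{-1}\log(1+tg_i)\le0$. Letting $t\downarrow0$ gives $\mathbb E\sum_ig_i\le0$. Hence $\mathrm{KL}(\pi\,\|\,\mu)\ge\mathbb E\sum_i\varphi(g_i)$, where $\varphi(g)=g-\log(1+g)$.

A line in direction $i$ that meets $K$ does so in an interval $[0,b]$ with $b\le1$. On it, $v_i$ is absolutely continuous, vanishes at $0$, and has absolute value at most one. Jensen's inequality gives $v_i^2/4\le\varphi(v_i)\le\int_0^b\varphi(g_i)$. Integrating and summing over $i$ yields (T) with $\Lambda=4$, and Theorem 1 applies. ∎

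## 4 The Sampler

Fix a regular system. With a sufficiently large absolute constant $C$, set
$$L=\lceil Cr\log(2n\Delta B\Lambda/\varepsilon)\rceil,\qquad J=L^2,\qquad\eta=e^{-3L},$$
$$\tau=\frac1{16r^3\Delta^2B},\qquad k=r^2\Delta J,\qquad\sigma=\frac{\tau}{16kJ},\qquad\rho=\frac{\sigma}{8\sqrt{rk}} .$$
These numbers and their reciprocals are all $e^{O(L)}$. Call a quantity *negligible* if it is at most $e^{O(L)}2^{-J}$. The implied constants are absolute, so negligible quantities are much smaller than $\eta$.

### 4.1 Smoothed Langevin Chain

Let $X\sim\mu$, and let $Y$ be $X$ plus an independent $N(0,\sigma^2I)$ vector. Denote the law of $Y$ by $\nu$ and its density by $e^{-V}$. Write $\bar f(y)=\mathbb E[f(X)\mid Y=y]$ and $\bar x(y)=\mathbb E[X\mid Y=y]\in K$. Differentiation gives
$$\nabla V(y)=\sigma^{-2}(y-\bar x(y)),\qquad\nabla^2V(y)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(X\mid Y=y).$$
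The conditional law of $X$ satisfies (F1) with $\lambda=\sigma^{-2}$. Therefore $0\preceq\nabla^2V\preceq\sigma^{-2}I$.

Iterating the Poincaré inequality, a familiar way to bound cumulants, controls the higher derivatives. The next lemma uses only the log-concavity of $\mu$.

**Lemma 3.** *If $0\le f\le1$, then $\|\nabla^j\bar f\|\le j!\,\sigma^{-j}$. For every vector $v$ and every $j\ge2$,*
$$\|\nabla^j(v\cdot\nabla V)(y)\|\le j!\,\sigma^{-j}\big(v^\top\nabla^2V(y)\,v\big)^{1/2}.$$

*Proof.* Rescale so that $\sigma=1$, and take all expectations conditional on $Y=y$. Let $Q_j(x)$ be the $j$-th derivative of $e^{\theta\cdot x}/\mathbb Ee^{\theta\cdot X}$ at $\theta=0$. Then $\nabla^j\bar f(y)=\mathbb E[fQ_j]$, and $\mathbb EQ_j=0$ for $j\ge1$.

For a symmetric tensor $R$ of order $j\ge1$, put $g=\langle R,Q_j\rangle$. We have $\partial_ig=j\langle R_i,Q_{j-1}\rangle$, where $R_i$ is the $i$-th slice of $R$. Induction and (F1) give
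$$\mathbb Eg^2\le\mathbb E|\nabla g|^2\le(j!)^2\|R\|^2,$$
which proves the first claim.

By (F1), the form $\mathcal E(f,g)=\mathbb E[\nabla f\cdot\nabla g]-\operatorname{Cov}(f,g)$ is positive semidefinite. For $j\ge2$ we have $\mathbb E\nabla g=0$, so
$$\langle R,\nabla^j(v\cdot\nabla V)\rangle=-\operatorname{Cov}(v\cdot X,g)=\mathcal E(v\cdot x,g).$$
Moreover, $\mathcal E(v\cdot x,v\cdot x)=v^\top\nabla^2V\,v$. Cauchy–Schwarz for $\mathcal E$ proves the second claim. ∎

A *run* from $y_0$ with noise $\xi=(\xi_0,\dots,\xi_{N-1})$ is the sequence
$$y_{t+1}=F(y_t)+\sqrt{2h}\,\xi_t,\qquad F(y)=y-h\nabla V(y)=\Big(1-\frac h{\sigma^2}\Big)y+\frac h{\sigma^2}\bar x(y).\tag{2}$$
We take $h\le\sigma^2$, so $F$ is 1-Lipschitz. Unless stated otherwise, the noise has independent standard Gaussian entries.

**Lemma 4.** *One can choose $N=e^{O(L)}$ and $h$, with $1\le T=Nh=O(\Lambda L)$, so that the following holds. If $\mathbb E|y_0|^2\le4n$, the run can be coupled to the diffusion $(Y_s)$ of (F3) started at $y_0$, with*
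$$\mathbb E\max_{t\le N}|y_t-Y_{th}|\le\frac{\eta\sigma}{4k},\qquad W_2(\operatorname{law}Y_T,\nu)\le\frac{\eta\sigma}{4k}.$$

*Proof.* By (F1) and (F2), $\nu$ satisfies $\mathrm T(2\Lambda)$. By (F3), the distance to $\nu$ then halves in time $2\Lambda$. Initially it is at most $4\sqrt n$, so $T=O(\Lambda L)$ suffices.

Drive both processes by the same Brownian motion. Since $F$ is 1-Lipschitz,
$$\max_t|y_t-Y_{th}|\le\sigma^{-2}\int_0^T|Y_s-Y_{h\lfloor s/h\rfloor}|\,ds .$$
By the formula for $\nabla V$, the point $Y_s$ is a convex combination of $y_0$ and points of $K$, plus a Gaussian vector of covariance at most $\sigma^2I$. Hence $\|\nabla V(Y_s)\|_{L^2}\le4\sqrt n/\sigma^2$. The right side above therefore has expectation $O(T\sigma^{-4}\sqrt{nh})$, and a step size $h=e^{-O(L)}$ suffices. ∎

### 4.2 Locality

Evaluating $\bar x(y)$ is itself an integration problem. We show that for typical $y$ it splits into small pieces.

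Join two constraints if they share a variable. A *witness* is a set of $J$ constraints with disjoint variable sets that is connected in the square of this graph. Let $\mathcal N$ be the set of vectors in the unit ball with at most $k$ nonzero entries, each a multiple of $\tau/(16k^2)$. Then $|\mathcal N|=e^{O(kL)}\le e^{kJ}$. Define the *penalty*
$$D(y)=\sum_{\text{witnesses }W}\exp\sum_{c\in W}\Big(1-\frac{s_c(y)}\tau\Big)+\sum_{v\in\mathcal N}\exp\frac{v\cdot y-\max_{x\in K}v\cdot x-\tau/8}{\sigma}.$$
Each exponent is affine in $y$, and its linear part has $\ell_1$-norm at most $\sqrt k/\sigma$.

**Lemma 5.**

(a) *The mean $\mathbb E_\nu D$ is negligible.*

(b) *Suppose that $D(y)<1$. Let $A=\{c:s_c(y)\le\tau\}$, and define $\bar f_A$ like $\bar f$ but with only the constraints in $A$. Each connected component of $A$ involves at most $k$ variables. If $0\le f\le1$ and $\|u\|_\infty\le\rho$, then $|\bar f(y+u)-\bar f_A(y+u)|\le2^{-J}$.*

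(c) *If, in addition, $f$ depends on at most $r$ variables, then $u\mapsto\bar f_A(y+u)$ extends holomorphically to the complex polydisc $\|u\|_\infty\le2\rho$, with modulus at most $2$.*

*Proof.* (a) A graph of maximum degree at most $d$ has at most $(ed)^J$ connected $J$-sets through a given vertex [Borgs et al., 2013]. There are thus at most $m(er^2\Delta^2)^J$ witnesses, and $m\le n\Delta$.

In each constraint of a witness, choose a variable whose coefficient has absolute value at least $1/r$. Integrating over these variables and using (I) bounds the $\mu$-mean of the witness's term by $(er\tau B)^J$. The sum of these means is at most $m2^{-J}$. Passing from $\mu$ to $\nu$ multiplies it by at most $e^{J\sigma^2/(2\tau^2)}\le2$. Finally, each term of the second sum has $\nu$-mean at most $e^{1/2-2kJ}$.

(b) Suppose that a component involves more than $k$ variables. Following Alon [1991], choose disjoint constraints from it greedily, each at distance two from the set already chosen. Each chosen constraint and its neighbors involve at most $r^2\Delta$ variables, so the process yields a witness. Its term in $D(y)$ is at least one, a contradiction.

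Treat each variable outside the constraints of $A$ as a component of its own. Let $S$ be the variable set of a component, and let $d$ be the distance from $y_S$ to the projection of $K$ onto these coordinates. If $d>0$, rounding the separating direction gives $v\in\mathcal N$ with
$$v\cdot(y-x)\ge d-\frac\tau{16k}(d+\sqrt k)\qquad\text{for all }x\in K.$$
Thus $D(y)<1$ implies $d<\tau/5$.

Put $y'=(y+u)_S$. Let $K_S\subseteq[0,1]^S$ be the polytope of the component, and let $x^*$ be its point nearest to $y'$. Then $|x^*-y'|\le\tau/4$. For $x\in K_S$,
$$|x-y'|^2-\Big|\frac{x+x^*}2-y'\Big|^2\ge\frac34|x-x^*|^2 .$$
The map $x\mapsto(x+x^*)/2$ sends $K_S$ into itself. Its Jacobian is at least $2^{-k}$, and it changes the product of the weights by a factor of at most $e^{2k}$. Under the conditional law defining $\bar f_A(y+u)$, we therefore have
$$\Pr\big(|X_S-x^*|>\tau/2\big)\le(2e^2)^k e^{-3\tau^2/(32\sigma^2)}\le2^{-J}/n .$$

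So $\|X-y\|_\infty<\tau$ with probability at least $1-2^{-J}$, and then every constraint outside $A$ holds. Conditioning on those constraints gives the law defining $\bar f(y+u)$.

(c) The function $\bar f_A$ depends on at most $rk$ coordinates. On these, $u$ has Euclidean norm at most $\sigma/4$. By Lemma 3, the Taylor series converges to $\bar f_A$ for real $u$ and is bounded by $\sum_j4^{-j}$ for complex $u$. ∎

Define the *weight* of a run from $y$ as
$$\omega(y,\xi)=\exp\Big(-2J\sum_{t=0}^ND(y_t)\Big).$$
Since $ze^{-z}\le1$, the weight is $(\sqrt k/\sigma)$-Lipschitz as a function of the path in the maximum norm. Since $F$ is 1-Lipschitz, it is also $(\sqrt k/\sigma)$-Lipschitz in the starting point.

### 4.3 Pseudorandom Noise

We next bound the sensitivity of the chain to its noise. The bound does not grow with the dimension or with the number of steps.

**Lemma 6.** *Consider at most $2N$ steps of (2), where the system may change between steps. For every unit vector $v$ and all $t$ and $j\ge1$,*
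$$\|\nabla_\xi^j(v\cdot y_t)\|\le\sigma\,j!\,(64T/\sigma^2)^j .$$

*Proof.* Put $\kappa=2T/\sigma^2$. Rescale space and time so that $\sigma=1$; then $h\le1$ and the total time is at most $\kappa$. Let $c_j$ be the supremum of the left side over $v$, $t$ and $\xi$.

Put $H_s=\nabla^2V(y_s)$, and define $v_t=v$ and $v_s=(I-hH_s)v_{s+1}$. Since $0\preceq hH_s\preceq I$,
$$|v_s|^2\le|v_{s+1}|^2-h\,v_{s+1}^\top H_sv_{s+1}.$$
Hence $|v_s|\le1$, and Cauchy–Schwarz gives $\sum_sh(v_{s+1}^\top H_sv_{s+1})^{1/2}\le\sqrt\kappa$. The gradient of $v\cdot y_t$ with respect to $\xi_s$ is $\sqrt{2h}\,v_{s+1}$, so $c_1\le\sqrt{2\kappa}$.

For $j\ge2$, differentiate (2) $j$ times and unroll the linear term:
$$\nabla^j(v\cdot y_t)=-h\sum_{s<t}\sum_\Pi\nabla^{|\Pi|+1}V(y_s)\big[v_{s+1},(\nabla^Iy_s)_{I\in\Pi}\big].$$
Here $\Pi$ ranges over the partitions of the $j$ derivatives into at least two blocks. Each $\nabla^Iy_s$ is a linear map from $\mathbb R^n$ to tensors, with operator norm at most $c_{|I|}$. Operator norms multiply under tensor products, so Lemma 3 gives
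$$c_j\le\sqrt\kappa\sum_\Pi|\Pi|!\prod_{I\in\Pi}c_{|I|}.$$

By induction, $c_j\le j!\,b_j(2\kappa)^{j-1/2}$, where $b_1=1$ and $b_j$ sums $b_{j_1}\cdots b_{j_p}$ over the compositions of $j$ into $p\ge2$ parts. The number $b_j$ counts plane trees with $j$ leaves and no node with exactly one child. Such trees have fewer than $2j$ nodes, so $b_j\le16^j$. ∎

Take a run in one regular system, followed by a run with noise $\xi'$ and weight $\omega'$ in a second one. Let $f$ take values in $[0,1]$ and depend on at most $r$ variables. The algorithm needs the means of
$$\Psi_1=\omega(y,\xi),\qquad\Psi_2=\Psi_1\,\bar f(y_N),\qquad\Psi_3=\Psi_2\,\omega'(y_N,\xi'),$$
where $\bar f$ refers to the first system.

**Theorem 5.** *A multiset $\mathcal G$ of noise sequences with the following property can be listed in time $\exp(\Delta^{13}B^4\Lambda^2L^{O(1)})$. For any two systems regular with the given parameters, any such $f$, and any start $y$, the average of each $\Psi_i$ over $(\xi,\xi')\in\mathcal G^2$ is within $\eta$ of its Gaussian mean.*

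*Proof.* We treat $\Psi=\Psi_3$; the other cases follow by omitting factors. Let
$$1/\delta=\lceil384JT/(\sigma\rho)\rceil .$$
Consider noise equal to $\delta$ times a sum of $\delta^{-2}$ independent arrays, each with $2J^2$-wise independent standard Gaussian entries. Two independent sequences of this form concatenate to a sequence of this form.

If the arrays are replaced one at a time by fully independent ones, the sum becomes standard Gaussian noise. As $\delta^{-2}=e^{O(L)}$, it suffices to show that one replacement has negligible effect. Condition on the other arrays. We must then compare the noises $\xi^0+\delta\zeta$ and $\xi^0+\delta\gamma$, where $\xi^0$ is fixed, $\zeta$ is $2J^2$-wise independent, and $\gamma$ is fully independent.

*Step 1: a polynomial trajectory.* Let $p_t$ be the Hermite expansion of $y_t(\xi^0+\delta\gamma)$, truncated to degrees below $J$. Write $p_t=z_t+u_t$, where $z_t$ is the mean.

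Put $\theta=64\delta T/\sigma^2\le\rho/(6\sigma J)$. By Lemma 6 and (F4), the degree-$j$ component of a coordinate has $L^2$-norm at most $\sigma(\sqrt J\theta)^j$ for $1\le j<J$. The remainder has $L^2$-norm at most $\sigma(\sqrt J\theta)^J$. Thus $y_t-p_t$ is negligible in $L^2$ under $\gamma$.

Again by (F4), each coordinate of $u_t$ has $L^{2J}$-norm at most $\sigma\sum_{j\ge1}(\sqrt2J\theta)^j\le\rho/2$. Its $2J$-th power has degree below $2J^2$, so the same bound holds under $\zeta$. Let $u$ denote the whole array $(u_t)$. Under either noise,
$$\mathbb E(\|u\|_\infty/\rho)^{2J}\le2Nn\,4^{-J}.\tag{3}$$

*Step 2: polynomial tests.* Suppose that $g$ takes values in $[0,1]$. Suppose also that, for real $\|u\|_\infty\le\rho$, it is within $2^{-J}$ of a holomorphic function bounded by $2$ on the polydisc of radius $2\rho$. By Cauchy's estimate, the degree-$j$ Taylor term of that function has modulus at most $2(\|u\|_\infty/2\rho)^j$. Its Taylor polynomial $\tilde g$ of degree $J-1$ therefore satisfies
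$$|g(u)-\tilde g(u)|\le5\cdot2^{-J}+5(\|u\|_\infty/\rho)^J\qquad\text{for all real }u.\tag{4}$$
By (3), this error is negligible in $L^2$ under either noise.

*Step 3: the chain follows the polynomial.* Let $t^*$ be the first time at which one of the penalties in $\Psi$ is at least one on the mean path $(z_t)$. If there is none, let $t^*=\infty$. For each step $t<t^*$, consider the residual
$$R_t=p_{t+1}-F(p_t)-\sqrt{2h}\,(\xi^0_t+\delta\zeta_t),$$
and likewise with $\gamma$ in place of $\zeta$. Since $F$ is 1-Lipschitz,
$$|R_t|\le|y_{t+1}-p_{t+1}|+|y_t-p_t|,\qquad|y_{t+1}-p_{t+1}|\le|y_t-p_t|+|R_t|.\tag{5}$$
The first inequality shows that $R_t$ is negligible in $L^2$ under $\gamma$.

By Lemma 5(b) and (c), Step 2 applies to each coordinate of $\bar x(z_t+u_t)$. Substituting the Taylor polynomials turns $R_t$ into a polynomial $\tilde R_t$ of degree at most $J^2$ in the noise. The difference $R_t-\tilde R_t$ is negligible in $L^2$ under either noise, and $\mathbb E|\tilde R_t|^2$ is the same under both. Hence $R_t$ is negligible in $L^2$ under $\zeta$ as well.

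As $p_0=y_0$, the second inequality of (5) now shows that $y_t-p_t$ is negligible in $L^2$ under $\zeta$ for all $t\le\min(t^*,2N)$.

*Step 4: comparison.* On the polydisc $\|u\|_\infty\le2\rho$, each exponent in a penalty changes by at most $1/4$ in modulus.

Suppose that $t^*$ is finite. Under either noise, $\|y_{t^*}-z_{t^*}\|_\infty\le2\rho$ except with negligible probability. The penalty at $y_{t^*}$ is then at least $1/2$, and $\Psi\le e^{-J}$. Both means are negligible.

Suppose that $t^*=\infty$. Since $\Psi$ is $e^{O(L)}$-Lipschitz in the path, we may replace $(y_t)$ by $(p_t)$ at negligible cost. Every penalty has nonnegative real part on the polydisc, so the weights are holomorphic and bounded by one there. Together with Lemma 5, this shows that Step 2 applies to $g(u)=\Psi(z+u)$. The polynomial $\tilde g(u)$ has degree at most $J^2$ in the noise, so its mean is the same under $\zeta$ and $\gamma$. This completes the replacement.

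*Step 5: a finite set.* A random polynomial of degree below $2J^2$ over the field of size $4^J$ gives $2J^2$-wise independent uniform labels $a\in\{0,\dots,4^J-1\}$. With independent uniform $U\in(0,1)$, the values $\Phi^{-1}((a+U)/4^J)$ form an array of the required kind.

Replace $U$ by $1/2$ and round to $2J$ binary places. This changes each entry by $O(2^{-J})$ in mean. The effect is negligible, because $\Psi$ is $e^{O(L)}$-Lipschitz in the noise. The seed has length
$$O(J^3\delta^{-2})=O(J^5T^2rk\sigma^{-4})=\Delta^{13}B^4\Lambda^2L^{O(1)} .$$
Let $\mathcal G$ contain one sequence for each seed. ∎

## 5 The Algorithm

We now prove Theorem 1. The algorithm computes $Z_0=\prod_i\int_0^1w_i$ exactly and estimates the ratios $Z_c/Z_{c-1}$ in order. Each stage also selects a starting point for the next.

### 5.1 Simulating a Run

At each point of a run, compute the penalty within $1/4$ by listing its terms. The maxima over $K$ are linear programs. If the computed value is at least $3/4$, abort and report weight zero.

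Otherwise Lemma 5(b) applies. It expresses each coordinate of $\bar x$, within $2^{-J}$, as a ratio of integrals over polytopes of dimension at most $rk$. The same holds for $\bar f$ when $f$ is the indicator of a constraint. Approximate the Gaussian factor, with relative error $4^{-J}$, by a Taylor polynomial of degree $e^{O(L)}$. Then integrate exactly over a triangulation. This takes time $\exp(O((rk)^2L))$ times a polynomial in the input length. Round each iterate to $2J$ binary places.

Since $F$ is 1-Lipschitz, errors only add up, and the simulated path stays within negligible distance of the exact one. If the simulation aborts, the exact weight is negligible. If it does not, we evaluate the weight to $2J$ binary places. In either case we obtain $\Psi_1$ and $\Psi_2$ with negligible error.

### 5.2 Safe Starting Points

Let $\alpha(y)=\mathbb E\,\omega(y,\xi)$ under Gaussian noise. Call $y$ *safe* if $\alpha(y)\ge1-e^{-L}$. A safe point has $D(y)<1$, so it lies in $[-1,2]^n$ and Lemma 4 applies to it.

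For the system without constraints, the origin is safe. Indeed, there are no witnesses. By (2), each $y_t$ is a point of $K$ plus a Gaussian vector of covariance at most $2\sigma^2I$. Thus $\mathbb ED(y_t)\le|\mathcal N|e^{1-2kJ}$, which is negligible.

In every regular system,
$$\int(1-\alpha)\,d\nu\le\eta.\tag{6}$$
To see this, evaluate the weight along the stationary diffusion at the times $th$. Its mean is at least $1-2J(N+1)\mathbb E_\nu D$, and the subtracted term is negligible by Lemma 5(a). By Lemma 4, passing from the diffusion to the run costs at most $\eta/4$.

### 5.3 Adding a Constraint

Suppose that $y$ is safe for relaxation $c-1$, and use primes for relaxation $c$. Let $f$ be the indicator of $s_c\ge0$, and put
$$q=Z_c/Z_{c-1}\ge B^{-r}\ge10e^{-L}.$$
Bayes' rule gives $\bar f\,d\nu=q\,d\nu'$. Both $\bar f$ and $\bar f\,(1-\alpha')$ are $(2k/\sigma)$-Lipschitz. Lemma 4 and (6) therefore give
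$$|\mathbb E\Psi_2-q|\le e^{-L}+\eta,\qquad\mathbb E(\Psi_2-\Psi_3)\le q\int(1-\alpha')\,d\nu'+\eta\le2\eta .\tag{7}$$

The algorithm performs two steps.

1. Simulate the run from $y$ for every $\xi\in\mathcal G$. Let $\hat q_c$ be the average of the computed values of $\Psi_2$.
2. From the endpoint of each run that was not aborted, compute the average of $\omega'$ over $\mathcal G$. Take an endpoint with the largest average as the next starting point.

By (7) and Theorem 5, $|\hat q_c-q|\le2e^{-L}$.

It remains to check that the new point is safe. Let $\tilde\alpha'$ denote the average of $\omega'$ over $\mathcal G$. By (7) and Theorem 5, the $\mathcal G$-average of $\Psi_2$ is at least $2e^{-L}$, while that of $\Psi_2\,(1-\tilde\alpha'(y_N))$ is at most $4\eta$.

The runs with $\Psi_2\ge e^{-L}$ contribute at least $e^{-L}$ to the first average. One of them therefore has $1-\tilde\alpha'(y_N)\le4\eta e^L=4e^{-2L}$. Its weight is not negligible, so its simulation is not aborted. Accounting for numerical errors, and applying Theorem 5 to $\Psi_1$ in the new system, the selected point has
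$$\alpha'\ge1-4e^{-2L}-O(\eta)\ge1-e^{-L}.$$

By induction, every stage starts from a safe point. By the choice of $L$, each $\hat q_c$ has relative error at most $2B^re^{-L}\le\varepsilon/(4m)$. Hence $Z_0\prod_c\hat q_c$ is a $(1+\varepsilon)$-approximation of $Z$. The algorithm simulates $O(m|\mathcal G|^2)$ runs, which fits within the stated time bound. This proves Theorem 1. ∎

## 6 Discussion

Linear extensions can be approximately counted without randomness in time $2^{n^{1-\Omega(1)}}$ for inverse-polynomial error, and in quasi-polynomial time when the comparability graph has polylogarithmic degree. These are asymptotic results. The exponents are large and have not been optimized, and the scheme is not a practical competitor to that of Talvitie et al. [2018].

The derandomization rests on two properties of a single step: it does not expand Euclidean distances, and near typical points it is close to an analytic function of few variables per coordinate. Mixing is needed only in Wasserstein distance, and no zero-free region for the whole partition function is assumed. This is why the packing polytopes in Theorem 4 need no truncation.

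We have not obtained a deterministic polynomial-time scheme, even for bounded degree, or a quasi-polynomial one for all posets. For the latter, the obstacle is Lemma 5. The uniform measure on every order polytope satisfies (T) with $\Lambda=1$, and Lemmas 3 and 6 need only log-concavity. In a dense poset, however, the nearly tight constraints can form large components. A low-degree approximation of the conditional mean on such components would be the natural next step.

## References

[Alon, 1991] N. Alon. A parallel algorithmic version of the local lemma. *Random Struct. Algorithms* 2.

[Bárány and Füredi, 1987] I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.* 2.

[Barvinok, 2016] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer.

[Bencs and Regts, 2024] F. Bencs and G. Regts. Approximating the volume of a truncated relaxation of the independence polytope. arXiv preprint.

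[Bobkov et al., 2001] S. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80.

[Borgs et al., 2013] C. Borgs, J. Chayes, J. Kahn, and L. Lovász. Left and right convergence of graphs with bounded degree. *Random Struct. Algorithms* 42.

[Brascamp and Lieb, 1976] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

[Brightwell and Winkler, 1991] G. Brightwell and P. Winkler. Counting linear extensions. *Order* 8.

[Chen et al., 2025] X. Chen, W. Feng, H. Guo, X. Zhang, and Z. Zou. Deterministic counting from coupling independence. *FOCS*.

[Cordero-Erausquin and Gozlan, 2017] D. Cordero-Erausquin and N. Gozlan. Transport proofs of weighted Poincaré inequalities for log-concave distributions. *Bernoulli* 23.

[Dyer et al., 1991] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38.

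[Feng et al., 2023] W. Feng, H. Guo, C. Wang, J. Wang, and Y. Yin. Towards derandomising Markov chain Monte Carlo. *FOCS*.

[Gamarnik and Smedira, 2023] D. Gamarnik and D. Smedira. Computing the volume of a restricted independent set polytope deterministically. arXiv preprint.

[Gozlan and Léonard, 2010] N. Gozlan and C. Léonard. Transport inequalities. A survey. *Markov Process. Related Fields* 16.

[Guo and N, 2024] H. Guo and Vishvajeet N. Deterministic approximation for the volume of the truncated fractional matching polytope. arXiv preprint.

[Janson, 1997] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press.

[Kahn and Kim, 1995] J. Kahn and J. H. Kim. Entropy and sorting. *J. Comput. Syst. Sci.* 51.

[Kane, 2011] D. Kane. A small PRG for polynomial threshold functions of Gaussians. *FOCS*.

[Kleitman and Winston, 1982] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41.

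[Oka, 2026] K. Oka. Counting linear extensions faster than $2^n$. arXiv:2608.19505.

[Stanley, 1986] R. Stanley. Two poset polytopes. *Discrete Comput. Geom.* 1.

[Talvitie et al., 2018] T. Talvitie, K. Kangas, T. Niinimäki, and M. Koivisto. A scalable scheme for counting linear extensions. *IJCAI*.

[Tandon, 2026] K. Tandon. Exact subexponential counting of linear extensions. arXiv:2612.36006.

[Wang, 2026] H. Wang. Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829.

[Weitz, 2006] D. Weitz. Counting independent sets up to the tree threshold. *STOC*.
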